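\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qbox}[1]{\quad\hbox{#1}\quad}

\title{A short proof of the speedup of accelerated gradient methods:\\ One energy inequality for all the rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peypouquet showed that a two-parameter variant of Nesterov's method enjoys a factor $2$ speedup on smooth strongly convex functions, and a factor $\sqrt2$ speedup on smooth convex functions with quadratic growth and a unique minimizer. Each result rests on its own long Lyapunov computation. We derive both from one inequality, which holds for every smooth convex function and is proved by expanding a few squares. The algorithms, parameter ranges and initial points are unchanged, the rates are slightly faster, and the constants are no larger. In the first result, strong convexity is needed only with respect to the minimizer. The other two algorithmic theorems of Wang and Peypouquet follow from the same inequality in a few lines.
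\end{abstract}

\section{Introduction}
Let $H\neq\{0\}$ be a real Hilbert space. We are interested in the problem
$$\min_{x\in H}f(x),$$
for a convex function $f:H\to\R$ that is $L$-smooth (its gradient is $L$-Lipschitz) and attains its minimum $f^*$ at a point $x^*$. Given $\mu>0$, we write $q=\mu/L$ and consider two conditions, each required for all $x\in H$:
\begin{align}
f(x)-f^*&\ge \frac\mu2\|x-x^*\|^2, \tag{QG}\label{QG}\\
\langle\nabla f(x),x-x^*\rangle&\ge f(x)-f^*+\frac\mu2\|x-x^*\|^2. \tag{QSC}\label{QSC}
\end{align}
The first one says that $f$ has $\mu$-quadratic growth and a unique minimizer. The second one is {\it quasi-strong convexity} \cite{NNG}. A $\mu$-strongly convex function satisfies both.

\medskip\noindent
{\bf A family of Nesterov-type methods.} On strongly convex functions, Nesterov's method \cite{Nesterov} converges at a rate $\mathcal O((1+\rho)^{-k})$ with $\rho\sim\sqrt q$ as $q\to0$. The methods in \cite{ADR22,PPR} reach $\rho\sim\sqrt{2q}$, and the {\it Triple Momentum Method} (TMM) \cite{TMM} and the {\it Information Theoretic Exact Method} \cite{ITEM} reach $\rho\sim2\sqrt q$. Wang and Peypouquet \cite{WP} found all three regimes within the family
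\begin{equation}\label{AGM}\tag{AGM}
\left\{
\begin{array}{rcl}
y_{k+1}&=&x_k-h^2\nabla f(x_k),\\[3pt]
x_{k+1}&=&y_{k+1}+\frac1{1+\alpha h}(y_{k+1}-y_k)+\left(\frac{\gamma}{1+\alpha h}-1\right)(y_{k+1}-x_k),
\end{array}
\right.
\end{equation}
which discretizes an inertial system with Hessian-driven damping. Here and throughout, $h=1/\sqrt L$ and $\alpha,\gamma>0$. Their main results are the factor $2$ speedup under strong convexity \cite[Theorem 12]{WP}, and a factor $\sqrt2$ speedup over \cite{ADR23} under \eqref{QG} alone \cite[Theorem 14]{WP}. The table compares their rates with those obtained below, for $\gamma\in[1,2]$ and $s=\sqrt{q\gamma/2}$.

\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Geometry} & $\alpha h$ & $\rho$ {\bf in} \cite{WP} & $\rho$ {\bf here}\\
\hline
Strong convexity & $3s$ & $\frac{2s}{1+2s}$ & $\frac{2s}{1+s}$\\
\hline
\eqref{QG} & $(2\sqrt2-1)s$ & $\frac{2(\sqrt2-1)s}{1+2\sqrt2s}$ & $\frac{2(\sqrt2-1)s}{1+s}$\\
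\hline
\end{tabular}
\end{center}

\noindent
{\bf Earlier proofs.} In \cite{WP}, the two theorems use different energies, whose decrease is checked in Appendices D and E. The first computation relies on the interpolation inequality for smooth strongly convex functions \cite{THG}, and the second on a chain of bounds for rational functions of the parameters. We know of no other proof of either theorem.

For TMM, short Lyapunov proofs are available; see \cite{Cyrus,ZSC} and \cite[Section 4.6]{AST}, as well as \cite{CX} for a related method. As Zhou, So and Cheng \cite{ZSC} make explicit, the mechanism is the convexity of $f-\frac\mu2\|\cdot-x^*\|^2$, applied between consecutive iterates. This property can fail under \eqref{QG}, even if \eqref{QSC} also holds. The unified analysis of Zhou, Ma and Yang \cite{UGM} starts, as we do, from plain smooth convexity between consecutive iterates. Its energies have no negative distance term, and it gives $\rho\sim\sqrt q/2$ for TMM.

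\medskip\noindent
{\bf Our contribution.} We keep the shape of the energies in \cite{WP}: a squared norm, a negative multiple of the squared distance to $x^*$, and the gap $f-f^*-\frac1{2L}\|\nabla f\|^2$. The use of this gap comes from \cite{PPR}, and negative distance terms appear in \cite{Cyrus,ZSC,ADR22,ADR23}. What is new is the choice of the coefficients and the resulting argument.
\begin{enumerate}
\item We prove one inequality (Lemma \ref{L:main}), in which $\mu$ does not appear and the rate $\rho$ is a free parameter. It bounds the variation of the energy by a function of the single point $x_k$, and replaces Lemmas 8, 9, 11, 13 and 15 of \cite{WP}, together with Appendices C, D and E.
\item We choose $1+\rho=(1+\alpha h)/(1+s)$. Apart from a gradient term, the bound then becomes $\rho$ times an expression whose coefficients are polynomials in $s$ of degree at most two, and the geometric hypotheses apply to it directly. This gives both main theorems, the first one with \eqref{QG} and \eqref{QSC} in place of strong convexity.
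\end{enumerate}
The only result we quote is the textbook estimate \eqref{E:smooth}. The continuous-time results of \cite{WP} are neither used nor revisited.

\medskip\noindent
{\bf Organization of the paper.} Section \ref{S:energy} contains the energy inequality. In Section \ref{S:rates}, we fix its parameters in Subsection \ref{SS:tuning}, and prove the two main theorems in \ref{SS:SC} and \ref{SS:QG}. Subsection \ref{SS:rest} recovers the other two algorithmic theorems of \cite{WP}.

\section{The energy inequality}\label{S:energy}
In this section, $f$ is only assumed to be convex and $L$-smooth, with a minimizer $x^*$.

\subsection{Normalization and some elementary estimations}
Replace $f$ by $\big(f(x^*+\cdot)-f^*\big)/L$, and the iterates by $x_k-x^*$ and $y_k-x^*$. This preserves \eqref{AGM}, with the same values of $\gamma$ and of $a:=\alpha h$, and reduces matters to
$$L=h=1,\qquad \mu=q,\qquad x^*=0,\qquad f^*=0.$$
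The lemmas and all the proofs use this normalization, while the theorems are stated without it. By \cite[Theorem 2.1.5]{Nesterov}, whose proof is valid in a Hilbert space, a convex $1$-smooth function satisfies
\begin{equation}\label{E:smooth}
\frac12\|\nabla f(z)-\nabla f(x)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac12\|z-x\|^2
\end{equation}
for all $x,z\in H$. In particular, \eqref{QG} forces $q\le1$. Write
$$g_k=\nabla f(x_k),\qquad v_k=x_k-y_k,\qquad \psi_k=f(x_k)-\frac12\|g_k\|^2,$$
and note that $\|g_k\|\le\|x_k\|$. For $k\ge1$, we have $x_{k-1}=y_k+g_{k-1}$. The upper bound in \eqref{E:smooth} with $(x,z)=(x_{k-1},y_k)$ and the lower bound with $(x,z)=(x_k,x_{k-1})$ therefore read
\begin{equation}\label{E:psi}
\psi_{k-1}\ge f(y_k)\qbox{and}\psi_{k-1}\ge\psi_k-\langle g_k,v_k\rangle+\|g_k\|^2.
\end{equation}

\subsection{One step of the algorithm}
The energy depends on two parameters $b$ and $\rho$, subject to
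\begin{equation}\label{E:admissible}
0<b\le a,\qquad b<\gamma,\qquad b\le\rho\le\frac{b(2+a)}{1+a-b}.
\end{equation}
We abbreviate
$$\xi=a-b\ge0,\qquad \theta=\gamma-b>0,\qquad \eta=\xi(\rho-b)\ge0,\qquad \sigma=\theta(2+\rho-\theta),$$
and define, for $k\ge1$,
\begin{equation}\label{E:energy}
E_k=\frac{\|u_k\|^2-\eta\|y_k\|^2}{2(1+\rho)}+\theta\psi_{k-1},\qbox{where}u_k=(1+a)v_k+\xi y_k.
\end{equation}
Since $y_{k+1}=x_k-g_k$, the second line of \eqref{AGM} says that $(1+a)v_{k+1}=v_k-(\gamma-a)g_k$. Adding $\xi y_{k+1}$, we get
\begin{equation}\label{E:u}
u_{k+1}=v_k+\xi x_k-\theta g_k,\qquad k\ge0.
\end{equation}

\begin{lemma}\label{L:main}
If \eqref{E:admissible} holds, then, for every $k\ge1$,
$$(1+\rho)E_{k+1}-E_k\le\rho\theta f(x_k)+\frac{\rho\xi(a-\rho)}{2(1+\rho)}\|x_k\|^2-\xi(\gamma-\rho)\langle g_k,x_k\rangle-\frac\sigma2\|g_k\|^2.$$
\end{lemma}

\begin{proof}
Write $x,v,g$ for $x_k,v_k,g_k$, so that $u_k=(1+b)v+\xi x$ and $y_k=x-v$. Comparing the coefficients of $\|x\|^2$, $\langle x,v\rangle$ and $\|v\|^2$, we see that
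$$\|u_k\|^2-\eta\|y_k\|^2=(1+\rho)\|v+\xi x\|^2-(\eta+\rho\xi^2)\|x\|^2+\big[b(2+a)-\rho(1+\xi)\big]\|v\|^2.$$
The last term is nonnegative by \eqref{E:admissible}. Hence \eqref{E:psi} and \eqref{E:u} give, respectively,
\begin{align*}
E_k&\ge\frac12\|v+\xi x\|^2-\frac{\eta+\rho\xi^2}{2(1+\rho)}\|x\|^2+\theta\big(\psi_k-\langle g,v\rangle+\|g\|^2\big),\\
(1+\rho)E_{k+1}&=\frac12\|v+\xi x-\theta g\|^2-\frac\eta2\|x-g\|^2+(1+\rho)\theta\psi_k.
\end{align*}
When we subtract, every term containing $v$ cancels, and we are left with
$$(1+\rho)E_{k+1}-E_k\le\rho\theta f(x)+\frac{\rho(\xi^2-\eta)}{2(1+\rho)}\|x\|^2-(\theta\xi-\eta)\langle g,x\rangle-\frac{\sigma+\eta}2\|g\|^2.$$
It remains to note that $\xi^2-\eta=\xi(a-\rho)$, $\theta\xi-\eta=\xi(\gamma-\rho)$ and $\eta\ge0$.
\end{proof}

\begin{remark}\label{R:sum}
Suppose that, for some $\delta,c>0$ and all $k\ge1$, we have $E_k\ge\delta f(y_k)$ and $(1+\rho)E_{k+1}-E_k\le-c\|g_k\|^2$. Multiplying the latter by $(1+\rho)^{k-1}$ and telescoping, we obtain
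$$f(y_k)\le\frac{E_1}{\delta}(1+\rho)^{-k+1}\qbox{and}\sum_{k=0}^\infty(1+\rho)^k\|g_k\|^2<\infty.$$
\end{remark}

\section{Convergence rates}\label{S:rates}

\subsection{A common choice of parameters}\label{SS:tuning}
Let $f$ satisfy \eqref{QG}, let $\gamma\in[1,2]$ and set $s=\sqrt{q\gamma/2}$. Since $q\le1$,
\begin{equation}\label{E:s}
s\le1\qbox{and}s\le\frac{\gamma}{\sqrt2}\le\frac34\gamma.
\end{equation}
In both main theorems, $a=s+2b$ for some $b\in(0,s]$, so that $\xi=s+b$. We select
\begin{equation}\label{E:rho}
\rho=\frac{2b}{1+s},\qbox{which gives}1+\rho=\frac{1+a}{1+s}\qbox{and}\frac{a-\rho}{1+\rho}=s.
\end{equation}

\begin{lemma}\label{L:tuning}
With these parameters, let $y_0=x_0-\big(\gamma-\frac b{1+\xi}\big)g_0$. Then $\sigma>0$ and, for every $k\ge1$,
\begin{enumerate}
\item[{\rm(i)}] $(1+\rho)E_{k+1}-E_k\le\rho B_k-\frac\sigma2\|g_k\|^2$, where
$$B_k=(\gamma-b)f(x_k)+\frac{\xi s}2\|x_k\|^2-\frac\xi{2b}(\gamma+\gamma s-2b)\langle g_k,x_k\rangle;$$
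\item[{\rm(ii)}] $E_k\ge\delta f(y_k)$, where $\displaystyle\delta=\gamma-b-\frac{\xi b}{q}\cdot\frac{1-s}{1+a}$;
\item[{\rm(iii)}] $E_1\le\frac{\xi^2}2\|x_0\|^2+(\gamma-b)f(x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{E:s}, we have $b<\gamma$ and $b\le\rho$. Also, $\rho(1+\xi)=b\big(2+\frac{2b}{1+s}\big)\le b(2+a)$. Thus \eqref{E:admissible} holds, and $\sigma>0$ because $0<\theta<2$. Part (i) is Lemma \ref{L:main} combined with \eqref{E:rho}. Part (ii) follows from $\psi_{k-1}\ge f(y_k)\ge\frac q2\|y_k\|^2$ and $\frac\eta{1+\rho}=\xi b\,\frac{1-s}{1+a}$. For (iii), equation \eqref{E:u} gives $u_1=\xi\big(x_0+\frac b{1+\xi}g_0\big)$. Since $\|g_0\|\le\|x_0\|$ and $(1+\xi)^2=(1+a)(1+s)+b^2$,
$$\|u_1\|^2\le\xi^2\left(\frac{1+a}{1+\xi}\right)^2\|x_0\|^2\le(1+\rho)\xi^2\|x_0\|^2.$$
Insert this in \eqref{E:energy}, and use $\eta\ge0$ and $\psi_0\le f(x_0)$.
\end{proof}

\subsection{Strong convexity at the minimizer: factor $2$ acceleration}\label{SS:SC}
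The first main theorem corresponds to $b=s$.

\begin{theorem}\label{T:SC}
Let $f$ be convex and $L$-smooth, and satisfy \eqref{QG} and \eqref{QSC}, as is the case if $f$ is $\mu$-strongly convex. Run \eqref{AGM} with
$$\gamma\in[1,2],\qquad\alpha=3\sqrt{\mu\gamma/2},\qquad y_0=x_0-\left(\gamma-\frac{\frac13\alpha h}{1+\frac23\alpha h}\right)h^2\nabla f(x_0),$$
and set $\rho=\frac{\sqrt{2q\gamma}}{1+\sqrt{q\gamma/2}}$. For every $k\ge1$, we have
$$f(y_k)-f^*\le\frac43\left(3+\sqrt{\frac2{q\gamma}}\right)\Big[\mu\|x_0-x^*\|^2+f(x_0)-f^*\Big](1+\rho)^{-k+1}.$$
In addition, $\sum_{k\ge0}(1+\rho)^k\|\nabla f(x_k)\|^2$ converges, whence $\|\nabla f(x_k)\|^2=o\big((1+\rho)^{-k}\big)$.
\end{theorem}

\begin{proof}
Here $a=3s$, and Lemma \ref{L:tuning} applies with $b=s$ and $\xi=2s$. Since $2s^2=q\gamma$,
$$B_k=\gamma\Big[f(x_k)+\frac q2\|x_k\|^2-\langle g_k,x_k\rangle\Big]+s\Big[(2-\gamma)\langle g_k,x_k\rangle-f(x_k)\Big].$$
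The first bracket is nonpositive by \eqref{QSC}. Using \eqref{QG}, $0\le2-\gamma\le1$ and Young's inequality in the second one, we get
$$\rho B_k\le\rho s(2-\gamma)\Big[\langle g_k,x_k\rangle-\frac q2\|x_k\|^2\Big]\le\frac{\rho s(2-\gamma)}{2q}\|g_k\|^2=\frac{\gamma(2-\gamma)}{2(1+s)}\|g_k\|^2.$$
This coefficient is smaller than $\sigma/2$. Indeed, $(1+4s)\theta=\gamma+s(4\gamma-1-4s)\ge\gamma$ by \eqref{E:s}, so
$$(1+s)\sigma=\big[(2-\gamma)(1+s)+3s+s^2\big]\theta>(2-\gamma)(1+4s)\theta\ge\gamma(2-\gamma).$$
Therefore, $(1+\rho)E_{k+1}-E_k\le-c\|g_k\|^2$ for a constant $c>0$. Finally, parts (ii) and (iii) of Lemma \ref{L:tuning}, together with \eqref{E:s}, give
$$\delta=\frac{s(4\gamma-1-3s)}{1+3s}\ge\frac{3\gamma}{4(3+1/s)}\qbox{and}E_1\le\gamma\big[q\|x_0\|^2+f(x_0)\big].$$
Remark \ref{R:sum} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{T:SC} contains \cite[Theorem 12]{WP}, which is the same statement for strongly convex $f$, with the smaller value $\rho=\frac{\sqrt{2q\gamma}}{1+\sqrt{2q\gamma}}$ and the larger constant $\frac1{2-\sqrt2}$ in place of $\frac43$. For $\gamma=2$, our contraction factor is $\frac{1+\sqrt q}{1+3\sqrt q}$. It agrees to first order with the factor $(1-\sqrt q)^2$ of TMM.
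\end{remark}

\begin{remark}
The energy for this case in \cite{WP} is built on the vector $v_k+2sx_k$. This is proportional to $u_k$ when $b=\frac s{1+2s}$, and the rate in \cite{WP} is then $\rho=2b$. That pair violates the last inequality in \eqref{E:admissible}. Moving to $b=s$ restores it, and this is why we need no strong convexity between consecutive iterates.
\end{remark}

\subsection{Quadratic growth with a unique minimizer: factor $\sqrt2$ acceleration}\label{SS:QG}
The second main theorem corresponds to $b=(\sqrt2-1)s$.

\begin{theorem}\label{T:QG}
Let $f$ be convex and $L$-smooth, and satisfy \eqref{QG}. Run \eqref{AGM} with
$$\gamma\in[1,2],\qquad\alpha=\frac{3+\sqrt2}{2+\sqrt2}\sqrt{\mu\gamma},\qquad y_0=x_0-\left(\gamma-\frac{\sqrt{q\gamma}}{(2+\sqrt2)(1+\sqrt{q\gamma})}\right)h^2\nabla f(x_0),$$
and set $\rho=\frac{(2-\sqrt2)\sqrt{q\gamma}}{1+\sqrt{q\gamma/2}}$. For every $k\ge1$, we have
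$$f(y_k)-f^*\le\sqrt2\,\Big[\frac\mu2\|x_0-x^*\|^2+f(x_0)-f^*\Big](1+\rho)^{-k+1}.$$
In addition, $\sum_{k\ge0}(1+\rho)^k\|\nabla f(x_k)\|^2$ converges.
\end{theorem}

\begin{proof}
Here $a=(2\sqrt2-1)s$, and Lemma \ref{L:tuning} applies with $b=(\sqrt2-1)s$ and $\xi=\sqrt2s=\sqrt{q\gamma}$. Convexity and \eqref{QG} give $\langle g_k,x_k\rangle\ge f(x_k)\ge\frac q2\|x_k\|^2$. Since $2b\le\gamma s$ and $\frac\xi{2b}=1+\frac1{\sqrt2}$,
$$B_k\le\gamma\left[f(x_k)+\frac1{\sqrt2}\cdot\frac q2\|x_k\|^2-\Big(1+\frac1{\sqrt2}\Big)\langle g_k,x_k\rangle\right]\le0.$$
Thus $(1+\rho)E_{k+1}-E_k\le-\frac\sigma2\|g_k\|^2$. Next, we have $\frac{\xi b}q=\big(1-\frac1{\sqrt2}\big)\gamma$ and $\frac{1-s}{1+a}=1-\frac{2\xi}{1+a}$, while $1+a\le1+2s\le\frac52\gamma$ by \eqref{E:s}. Hence
$$\delta=\frac\gamma{\sqrt2}-b+\frac{2\gamma b}{1+a}\ge\frac\gamma{\sqrt2}-\frac b5\ge\frac1{\sqrt2}\Big(\gamma-\frac b2\Big).$$
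On the other hand, Lemma \ref{L:tuning}(iii) and \eqref{QG} yield
$$E_1\le\frac{q\gamma}2\|x_0\|^2+(\gamma-b)f(x_0)\le\Big(\gamma-\frac b2\Big)\Big[\frac q2\|x_0\|^2+f(x_0)\Big].$$
Remark \ref{R:sum} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{T:QG} contains \cite[Theorem 14]{WP}, which is the same statement with the smaller value $\rho=\frac{(2-\sqrt2)\sqrt{q\gamma}}{1+2\sqrt{q\gamma}}$.
\end{remark}

\subsection{Two cases without the negative term}\label{SS:rest}
We close with \cite[Theorems 10 and 16]{WP}. Take $\rho=b$, so that $\eta=0$ and \eqref{E:admissible} reduces to $0<b\le a$ and $b<\gamma$. If $y_0=x_0-\theta g_0$, then $u_1=\xi x_0$ by \eqref{E:u}, and therefore
\begin{equation}\label{E:easy}
E_k\ge\theta f(y_k)\qbox{and}E_1\le\frac{\xi^2}2\|x_0\|^2+\theta f(x_0).
\end{equation}

\begin{theorem}
Let $f$ be convex and $L$-smooth, and satisfy \eqref{QSC}. Given $m\in[1,2]$, run \eqref{AGM} with $\alpha=2\sqrt{\mu m}$, $\gamma=m+\alpha h$ and $y_0=x_0-\big(\gamma-\frac12\alpha h\big)h^2\nabla f(x_0)$. Set $\rho=\sqrt{qm}$. For every $k\ge1$, we have
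$$f(y_k)-f^*\le\Big[\frac\mu2\|x_0-x^*\|^2+f(x_0)-f^*\Big](1+\rho)^{-k+1}.$$
In addition, $\sum_{k\ge0}(1+\rho)^k\|\nabla f(x_k)\|^2$ converges.
\end{theorem}

\begin{proof}
With $b=\rho=a/2$, we have $\xi=\rho$, $\theta=m+\rho$ and $\sigma=\theta(2-m)\ge0$. By Lemma \ref{L:main} and \eqref{QSC},
$$(1+\rho)E_{k+1}-E_k\le\frac\rho2(\rho^2-q\theta)\|x_k\|^2=-\frac{q\rho^2}2\|x_k\|^2\le-\frac{q\rho^2}2\|g_k\|^2.$$
Since $\xi^2\le q\theta$, the claims follow from \eqref{E:easy} and Remark \ref{R:sum}.
\end{proof}

\begin{theorem}
Let $f$ be convex and $L$-smooth, and satisfy the Polyak-\L ojasiewicz inequality $\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f^*\big)$ on $H$, where $0<\mu<L$. Set $t=\sqrt{2q-q^2}$ and $\rho=\frac{2q}{1+t}$. Run \eqref{AGM} with $\alpha h=\rho$, $\gamma=\frac{t-q}{1-q}$ and $y_0=x_0-(\gamma-\alpha h)h^2\nabla f(x_0)$. For every $k\ge1$, we have
$$f(y_k)-f^*\le\big(f(x_0)-f^*\big)(1+\rho)^{-k+1}.$$
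\end{theorem}

\begin{proof}
From $t^2-q^2=2q(1-q)$, we get $\gamma=\frac{2q}{t+q}>a$. From $t^2\ge q$, we get $q(2-\gamma)=\frac{2q}{1+q/t}\ge a$. With $b=\rho=a$, we have $\xi=0$, and Lemma \ref{L:main} gives
$$(1+\rho)E_{k+1}-E_k\le\frac\theta2\left[\frac aq-(2-\gamma+2a)\right]\|g_k\|^2\le-\theta a\|g_k\|^2.$$
The claim follows from \eqref{E:easy} and Remark \ref{R:sum}.
\end{proof}

\section{Conclusions}
The four convergence theorems of Wang and Peypouquet for \eqref{AGM} are instances of one inequality for smooth convex functions. The velocity cancels from this inequality, so the geometry of $f$ is only used to compare one point at a time with the minimizer. Besides shortening the proofs, this improves the two main rates at second order in $\sqrt q$, and extends the factor $2$ speedup to convex functions that are strongly convex only with respect to their minimizer.

\begin{thebibliography}{99}

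\bibitem{NNG} I. Necoara, Y. Nesterov, F. Glineur: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. {\bf 175}, 69--107 (2019)

\bibitem{Nesterov} Y. Nesterov: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

\bibitem{ADR22} J.-F. Aujol, C. Dossal, A. Rondepierre: Convergence rates of the heavy ball method for quasi-strongly convex optimization. SIAM J. Optim. {\bf 32}, 1817--1842 (2022)

\bibitem{PPR} C. Park, J. Park, E.K. Ryu: Factor-$\sqrt2$ acceleration of accelerated gradient methods. Appl. Math. Optim. {\bf 88} (2023)

\bibitem{TMM} B. Van Scoy, R.A. Freeman, K.M. Lynch: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. {\bf 2}, 49--54 (2018)

\bibitem{ITEM} A. Taylor, Y. Drori: An optimal gradient method for smooth strongly convex minimization. Math. Program. {\bf 199}, 557--594 (2023)

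\bibitem{WP} Z. Wang, J. Peypouquet: A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach. arXiv:2502.16953 (2025)

\bibitem{ADR23} J.-F. Aujol, C. Dossal, A. Rondepierre: Convergence rates of the heavy-ball method under the \L ojasiewicz property. Math. Program. {\bf 198}, 195--254 (2023)

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, F. Glineur: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. {\bf 161}, 307--345 (2017)

\bibitem{Cyrus} S. Cyrus, B. Hu, B. Van Scoy, L. Lessard: A robust accelerated optimization algorithm for strongly convex functions. In: American Control Conference (2018)

\bibitem{ZSC} K. Zhou, A.M.-C. So, J. Cheng: Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. arXiv:2005.12061 (2020)

\bibitem{AST} A. d'Aspremont, D. Scieur, A. Taylor: Acceleration methods. arXiv:2101.09545 (2021)

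\bibitem{CX} L. Chen, Z. Xu: HNAG$^{++}$: An accelerated gradient method with a refined asymptotic rate for strongly convex optimization. arXiv:2510.16680 (2025)

\bibitem{UGM} D. Zhou, S. Ma, J. Yang: UGM: A unified framework and new perspectives for accelerated gradient methods in smooth and strongly convex optimization. arXiv:2608.27368 (2026)

\end{thebibliography}

\end{document}
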